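# THE CRITICAL GAIN OF DASH-LISTA: HOW MUCH HISTORY FEEDBACK SPARSE RECOVERY TOLERATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A gain cap on history feedback is useful only if the solver survives every correction that the cap permits. The existing recovery theorems for DASH-LISTA need a contractive parent or a very incoherent matrix, and their admissible gain vanishes with the contraction margin. We remove both requirements and determine the critical gain exactly. For corrections bounded by $G$ times the largest of the last $J$ increments, it is

$$G_*=\Big(1+\frac13+\frac15+\dots+\frac1{2J-1}\Big)^{-1/2}.$$

Below $G_*$, explicit thresholds give linear, noise-stable recovery of every signal that basis pursuit recovers, for every matrix and every memory and refiner respecting the cap. Above $G_*$, admissible feedback can steer the iteration to a wrong solution. For exponentially fading memory the critical gain is 1. Four taps give $G_*\approx0.772$, above the cap 0.5 used to train DASH-LISTA.

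## 1 INTRODUCTION

Unfolded solvers learn the parameters of a sparse-recovery iteration (Gregor & LeCun, 2010). Hybrid-ISTA adds a free-form refiner (Zheng et al., 2023), and DASH-LISTA adds a correction built from earlier increments (Anonymous, 2027). The correction is limited by a gain cap. How large may that cap be?

The DASH-LISTA paper gives two sufficient conditions. Its finite-memory envelope (Theorem 6) yields geometric decay if $q+L_dGC_r<1$, where $q$ is the parent's contraction factor and $L_d,C_r$ are sensitivity constants. That paper observes that its explicit constants have $q\ge1$ for every underdetermined matrix. Its recovery theorem (Theorem 14) needs $a=2\mu(2s-1)<1$, for generalized coherence $\mu$ and sparsity $s$, and accumulated gain below $(1-a)/(1+a/2)$. For its $250\times500$ matrices this forces $s\le6$, while its experiments have $s\approx50$.

Both arguments pay for feedback out of a contraction margin. We pay for it out of the decrease of the Lasso objective. The difficulty is that one large increment licenses $J$ large corrections, and these can produce the next large increment.

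Contributions. **Recovery up to the critical gain.** Every cap $G<G_*$ permits linear recovery whenever basis pursuit succeeds. The admissible gain depends on neither the matrix nor the sparsity. **Matching failure.** Every cap $G>G_*$ permits failure. **An exact dissipation inequality.** The same constant decides whether a proximal-point method tolerates errors measured against its last $J$ residuals.

## 2 RELATED WORK

Unfolding and recovery. Linear rates for LISTA, its momentum variant and Hybrid-ISTA rest on coherence (Chen et al., 2018; 2021; Zheng et al., 2023). Continuation and restarts give linear rates under weaker restricted-eigenvalue or sharpness conditions (Xiao & Zhang, 2013; Roulet et al., 2020; Colbrook, 2021). We take our sharpness hypothesis and stagewise schedule from that work. Our contribution is the amount of persistent feedback that such a scheme withstands.

Deviations and relative errors. Errors relative to the current step are classical (Solodov & Svaiter, 1999), and their worst cases are still being sharpened (Zhao, 2026). Banert et al. (2024) admit learned deviations of relative size below one in gradient descent, which corresponds to $J=1$. Their forward–backward scheme and that of Sadeghi et al. (2024) use safeguards derived from one-step Lyapunov inequalities. Martin & Belgioioso (2026) require summable perturbations. Window maxima are usually handled by contraction (Feyzmahdavian et al., 2014). Without contraction, summing the one-step inequality gives only $G<J^{-1/2}$, whereas $G_*\sim(2/\ln J)^{1/2}$. We know of no earlier determination of the critical gain for any $J\ge2$.

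Last iterates and pooling. Logarithmic factors are familiar from last-iterate bounds (Shamir & Zhang, 2013; Zamani & Glineur, 2023). Condat & Richtárik (2026) obtain exact stochastic bounds using envelopes indexed by remaining time and separable extremal examples. Lemmas 6 and 9 are in the same spirit. Those works prescribe the noise level, while here the trajectory sets its own error budget. Our merging of time intervals adapts the pooling of adjacent violators (Ayer et al., 1955).

## 3 CAPPED FEEDBACK WITHOUT A CONTRACTIVE PARENT

### 3.1 The update as a perturbed proximal step

Let $y=Ax^\star+n$ with $A\in\mathbb R^{M\times N}$. We use the backprojection $A^\top$ and absorb the step size into $(A,y)$, so that $\|A\|_2<1$. A layer computes

$$v_k=\mathrm{soft}_{\theta_k}\big(x_k+A^\top(y-Ax_k)\big),\qquad r_k=v_k-x_k,\qquad x_{k+1}=\alpha_kw_k+(1-\alpha_k)b_k. \tag{1}$$

Here $b_k=v_k+d_k$ if the memory correction $d_k$ enters both branches, and $b_k=v_k$ if it enters the refiner only. The vector $w_k$ is the output of the refiner and second proximal step. We allow it to be arbitrary. The total correction is $e_k=x_{k+1}-v_k$.

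Define

$$\|z\|^2=\|z\|_2^2-\|Az\|_2^2,\qquad F_\theta(z)=\tfrac12\|Az-y\|_2^2+\theta\|z\|_1 .$$

Expanding the squares shows that $v_k$ minimizes $F_{\theta_k}(z)+\frac12\|z-x_k\|^2$ (Daubechies et al., 2004). Thus $v_{k+1}=\mathrm{prox}_{F_{\theta_{k+1}}}(v_k+e_k)$ in the inner product of $\|\cdot\|$.

### 3.2 Two memory classes and one gain cap

Put $H_J=\sum_{j=1}^J(2j-1)^{-1}$ and $r_k=0$ for $k<0$. Table 1 defines the size $R_k$ of the history. In both classes $\|r_k\|^2\le\chi R_k^2$.

Table 1: Memory classes.

| Class | $R_k^2$ | Constants | Critical gain $G_*$ |
|---|---|---|---|
| Window of length $J$ | $\max_{0\le j<J}\Vert r_{k-j}\Vert^2$ | $\chi=1$ | $H_J^{-1/2}$ |
| Fading, $0\le\tau<1$ | $(1-\tau)\sum_{j\ge0}\tau^j\Vert r_{k-j}\Vert^2$ | $J=\chi=(1-\tau)^{-1}$ | $1$ |

With $\sigma$ from Section 3.3, the gain cap is

$$\|e_k\|\le G\max\{R_k,\varepsilon_{k+1}\},\qquad \varepsilon_k=\frac{\sigma\theta_k}{2\sqrt\chi}. \tag{2}$$

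Scalar FIR taps with absolute sum at most $G'$ give $\|d_k\|\le G'R_k$, even if they depend on the layer and the signal. By Cauchy–Schwarz, a contract $\|d_k\|\le C\sum_j\tau^j\|r_{k-j}\|$ gives the same bound with $G'=C/(1-\tau)$. If $G'<G$, then Eq. (2) holds at either injection location whenever

$$\alpha_k\|w_k-b_k\|\le(G-G')\max\{R_k,\varepsilon_{k+1}\}.$$

This mixing rule is computable at inference and allows $\alpha_k>0$ for any refiner.

A cap stated in the Euclidean norm costs a factor $(1-\|A\|_2^2)^{-1/2}$, which tends to one as the step size decreases.

### 3.3 Recoverable signals

We assume that, for some $\sigma>0$, $L\ge1$, $\zeta\ge0$ and all $z$,

$$\|z-x^\star\|_2\le\sigma^{-1}\big(\|z\|_1-\|x^\star\|_1\big)+L\|A(z-x^\star)\|_2+\zeta. \tag{3}$$

The following fact is standard; Appendix B.1 includes a proof.

**Proposition 1 (Sharpness).** *Eq. (3) holds with $\zeta=0$ and some $\sigma,L$ if and only if $x^\star$ is the unique minimizer of $\|z\|_1$ subject to $Az=Ax^\star$. The constants depend only on $A$ and the sign pattern of $x^\star$.*

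## 4 HOW MUCH FEEDBACK RECOVERY TOLERATES

### 4.1 Linear recovery below the critical gain

**Theorem 2 (Recovery).** *Assume Eq. (3) and $0\le G<G_*$. Given $x_0$ and $\theta_0>0$, choose $\Lambda\ge1$ with $F_{\theta_0}(x_0)-F_{\theta_0}(x^\star)\le\Lambda(\sigma L\theta_0)^2$. Use*

$$\theta_k=\theta_0\,2^{-\lfloor k/K\rfloor},\qquad K\in\mathbb N,\quad K\ge\frac{1700\,\Lambda\chi J^2L^2}{G_*^2-G^2}. \tag{4}$$

*Every trajectory of Eq. (1) obeying Eq. (2) satisfies*

$$\|x_k-x^\star\|\le120\,\Lambda J^2\,\sigma L^2\theta_k$$

*for all $k$ such that $\sigma L^2\theta_k\ge\max\{L\|n\|_2,\zeta\}$.*

If $n=0$ and $\zeta=0$, this is linear convergence. If $x_0=0$ and $\theta_0\ge\|y\|_2/(\sigma L)$, one may take $\Lambda=1$. The proof is in Appendix B.2.

### 4.2 The inequality that determines the constant

**Theorem 3 (Window dissipation).** *Let $\Phi\ge0$ be a finite convex function on a Euclidean space, and let $v_{k+1}=\mathrm{prox}_\Phi(v_k+e_k)$ for $a\le k<b$, with arbitrary $v_a$ and $e_k$. Put $\rho_{k+1}=\|v_k+e_k-v_{k+1}\|^2$, let $\rho_k\ge0$ be arbitrary for $k\le a$, and set $R_k^2=\max_{0\le j<J}\rho_{k-j}$. There are weights $\lambda_k\ge1/(2J)$ such that*

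$$\rho_b+\frac2J\Phi(v_b)+\sum_{k=a}^{b-1}\lambda_k\Big(\frac{R_k^2}{H_J}-\|e_k\|^2\Big)\le R_a^2+2\Phi(v_a). \tag{5}$$

The weights depend on where the window maxima occur. Appendix A constructs them backward in time.

### 4.3 Failure above the critical gain

Consider $x_{k+1}=\mathrm{soft}_1(x_k)+e_k$ in $\mathbb R^3$. Alternating the corrections $(0,0,\frac32)$ and $(1,1,\frac12)$ produces the cycle

$$(1,1,1)\to(0,0,\tfrac32)\to(1,1,1).$$

Both corrections have length $3/2$, and every second increment has length $\sqrt3$. Their ratio is $H_2^{-1/2}$. Appendix C builds such a cycle for every $J$ and uses it to finance a wrong reconstruction.

**Theorem 4 (Sharpness of the gain).** *Let $n=0$ and $\alpha_k=0$, with injection in both branches. In (a) and (b), take a window of length $J$ and any $G>H_J^{-1/2}$.*

*(a) For each $c\in(0,1)$ there are a matrix with $\|A\|_2^2=c$ and a unique basis-pursuit solution $x^\star$ with the following property. For $x_0=0$ and every schedule $\theta_k=\theta_02^{-\lfloor k/K\rfloor}$, some causal feedback with $\|e_k\|_2\le GR_k$ prevents $x_k\to x^\star$.*

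*(b) There is $\delta=\delta(G,J)>0$ with the following property. Take any $A$ with $\|A\|_2<1$ and $M\le\delta N$, any $\bar x$ with $A\bar x=y$ and $\|\bar x\|_0\le\delta N$, and any positive nonincreasing thresholds tending to zero. Then some start and some causal feedback with $\|e_k\|_2\le GR_k$ give $x_k\to\bar x$.*

*(c) For fading memory with $G=1$, the filter $d_k=-(1-\tau)\sum_j\tau^jr_{k-j}$ prevents recovery of every $x^\star\ne0$ from $x_0=0$, for every matrix and all thresholds tending to zero.*

In (b), a wrong $\bar x$ exists whenever $\|x^\star\|_0+M+1\le\delta N$: add a kernel vector supported on $M+1$ coordinates. The constant is therefore attained on all sufficiently undersampled matrices. All three constructions also respect the cap in the Euclidean norm.

**Corollary 5 (Proximal-point threshold).** *Consider $v_{k+1}=\mathrm{prox}_\Phi(v_k+e_k)$ with $\|e_k\|\le GR_k$ and a window of length $J$. The residuals tend to zero for every finite convex $\Phi$ bounded below, in every dimension and for all such errors, if and only if $G<H_J^{-1/2}$.*

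*Proof.* If $G<H_J^{-1/2}$, Eq. (5) applied to $\Phi-\inf\Phi$ bounds $\sum_kR_k^2$. Otherwise, Lemma 9 with constant thresholds gives an admissible periodic orbit for $\Phi=\|\cdot\|_1$ with nonzero residuals. □

## 5 CONSEQUENCES FOR DASH-LISTA

Table 2: Critical window gain and the gain obtained by summing one-step inequalities.

| $J$ | 1 | 2 | 3 | 4 | 8 | 16 |
|---|---|---|---|---|---|---|
| $J^{-1/2}$ | 1 | 0.707 | 0.577 | 0.500 | 0.354 | 0.250 |
| $G_*$ | 1 | 0.866 | 0.808 | 0.772 | 0.703 | 0.650 |

Incoherent matrices. Generalized coherence $\mu$ gives $|z_i|\le\mu\|z\|_1/(1+\mu)$ on $\ker A$. If $\mu(2s-1)<1$, any $s$ coordinates of a nonzero kernel vector thus carry less than half its $\ell_1$ norm. Hence every $s$-sparse vector is a unique basis-pursuit solution. There are finitely many sign patterns, so one schedule serves the whole bounded signal class of Theorem 14 in Anonymous (2027).

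Gaussian matrices. The $\ell_2$-robust null space property of order $s$, with constants $\varrho<1$ and $\kappa$, implies Eq. (3) for every $x^\star$ with

$$\sigma=\frac{(1-\varrho)\sqrt s}{(1+\varrho)^2},\qquad L=\max\Big\{1,\frac{(3+\varrho)\kappa}{1-\varrho}\Big\},\qquad \zeta=\frac2\sigma\min_{\|z\|_0\le s}\|x^\star-z\|_1$$

(Foucart & Rauhut, 2013, Theorem 4.25). For $N\ge M\ge Cs\ln(eN/s)$, a Gaussian matrix scaled to norm $1/2$ has this property with high probability, with absolute $\varrho$ and $\kappa=O(\sqrt{N/M})$ (ibid., Theorem 6.13 and Chapter 9). For fixed memory parameters and $G<G_*$, the error bound then halves every $O(N/M)$ layers until it reaches the order of $L\|n\|_2+\zeta$.

The experimental dimensions. For an i.i.d. Gaussian matrix and a fixed $s$-sparse signal, put $\bar w^2=2s+(N-s)\,\mathbb E(|g|-1)_+^2$ with $g$ standard normal. If $M\ge\bar w^2+1$, basis pursuit succeeds with probability at least $1-\exp[-\frac12(M/\sqrt{M+1}-\bar w)^2]$ (Chandrasekaran et al., 2012, Corollary 3.3 and Proposition 3.6). At $(M,N,s)=(250,500,50)$ we have $\bar w^2<168$. Theorem 2 therefore applies with probability above $0.98$, with four taps and cap $0.5$.

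## 6 DISCUSSION AND CONCLUSION

The tolerable gain is determined by the memory class. The matrix determines which signals can be recovered and how many layers this takes.

The result has four limits:

- It uses the backprojection $A^\top$ and prescribed thresholds. Its depth constants are not optimized, and it does not certify a trained 16-layer checkpoint.
- The coherence theorem, where it applies, also excludes false positives and can give a faster rate.
- The window counterexamples use the full freedom of the norm envelope. For scalar FIR taps, $G_*$ is sufficient but may not be necessary.
- Corollary 5 settles the endpoint $G=H_J^{-1/2}$ at a fixed threshold. We do not decide recovery at that single value under decreasing thresholds.

## SUPPLEMENT: PROOFS BY CLAIM

Appendix A proves Theorem 3. Appendix B proves Proposition 1 and Theorem 2. Appendix C proves Theorem 4. Auxiliary symbols are local to each appendix.

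## A THE WINDOW DISSIPATION INEQUALITY

### A.1 Three inequalities along a trajectory

Write $H=H_J$ and $D_k=\|e_k\|^2$. Let $v(t)$ and $f(t)$ interpolate $v_k$ and $\Phi(v_k)$ linearly between integers. For $t<T$ in $[a,b]$, set

$$\Psi(t,T)=\frac{2(f(t)-f(T))}{T-t}-\frac{\|v(t)-v(T)\|^2}{(T-t)^2}.$$

**Lemma 6.** *In (i) and (iii), let $k\le t'<t\le k+1$.*

*(i) $\rho_{k+1}\le\Psi(t',t)+D_k$, and $0\le2(f(t')-f(t))+\frac12(t-t')D_k$.*

*(ii) The quantity $(T-t)\Psi(t,T)$ is superadditive over adjacent intervals and is at most $2(f(t)-f(T))$.*

*(iii) For an integer $T\ge k+2$, with $n=T-t$ and $n'=T-t'$,*

$$\Psi(t,T)\le\Psi(t',T)+\frac{n'-n}{n'+n}D_k.$$

*Proof.* Let $e=e_k$ and $g=v_k+e-v_{k+1}\in\partial\Phi(v_{k+1})$. Convexity gives $f(k)-f(k+1)\ge\langle g,g-e\rangle\ge-D_k/4$. Also $\Psi(t',t)=\Psi(k,k+1)\ge2\langle g,g-e\rangle-\|g-e\|^2=\rho_{k+1}-D_k$. This proves (i). Part (ii) follows from convexity of the squared norm.

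For (iii), translate so that $v(T)=0$ and $f(T)=0$, and put $\tilde f=f-\langle g,v\rangle$. The subgradient inequality gives $\tilde f(k+1)\le\min\{0,\tilde f(k)\}$. Hence both terms of

$$\frac{\tilde f(t)}{T-t}=\frac{\tilde f(k+1)}{T-t}+\big(\tilde f(k)-\tilde f(k+1)\big)\frac{k+1-t}{T-t}$$

are nonincreasing in $t$. With $p=v(t)/n$ and $p'=v(t')/n'$, it follows that

$$\Psi(t,T)-\Psi(t',T)\le\langle p-p',\,2g-p-p'\rangle.$$

Since $n'p'-np=(n'-n)(g-e)$, the right side equals $2\langle p-p',e\rangle-\frac{n'+n}{n'-n}\|p-p'\|^2$. Completing the square proves (iii). □

In particular,

$$\rho_{k+1}\le2\big(\Phi(v_k)-\Phi(v_{k+1})\big)+D_k. \tag{6}$$

Summing Eq. (6) proves Theorem 3 for $J=1$, with $\lambda_k=1$. From now on $J\ge2$.

### A.2 A backward sweep

A *profile* with frontier $t$ is a nonincreasing step function $h:[t,b]\to[1/J,1]$ with jumps only at integers. Its *blocks* are the maximal intervals of constant height greater than $1/J$. The remainder $[t_0,b]$ is the *baseline*. A block $I$ has mass $W_I=\int_Ih$. Define

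$$\mathcal V=\sum_IW_I\Psi(I)+\frac2J\big(f(t_0)-f(b)\big),\qquad \mathcal S=\frac12\int h\ln(Jh),\qquad X=\int\Big(h-\frac1J\Big).$$

A subscript $k$ refers to frontier $k$. We start with the empty profile at frontier $b$.

Given a mass $\omega=\omega_k\in[0,1]$, we move the frontier from $k+1$ to $k$ as follows. Let $h$ now denote the leftmost height, taken to be $1/J$ if there is no block.

- If $\omega\ge h$, deposit the mass $\omega$ uniformly on $[k,k+1]$.
- If $\omega<h$, move the frontier left by *stretching* the leftmost block at fixed mass and fixed right endpoint. When its height falls to that of the next block or to $1/J$, merge it with that block or the baseline. If no block remains, extend the baseline; call this *idling*. Stop at the point $t$ where $(t-k)$ times the leftmost height equals $\omega$. This point exists by continuity. Deposit $\omega$ uniformly on $[k,t]$.

Adjacent pieces of equal height are always merged. The result is a profile. Let $\bar h\le\max\{h,\omega\}$ be its leftmost height, and let $i_k$ be the idle length. If the successive stretches take a mass $W$ from length $n$ to length $n'$, put

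$$\lambda_k=\omega+\sum_{\text{stretches}}W\frac{n'-n}{n'+n}+\frac{i_k}{2J}.$$

All heights are at least $1/J$, so each term is at least $1/(2J)$ times the length it covers. Thus $\lambda_k\ge1/(2J)$.

Apply Lemma 6(i) to the deposit and the idling, (ii) to the merges, and (iii) to the stretches. This gives

$$\omega_k\rho_{k+1}+\mathcal V_{k+1}\le\mathcal V_k+\lambda_kD_k. \tag{7}$$

Conservation of mass gives

$$X_k=X_{k+1}+\omega_k+\frac{i_k-1}J,\qquad\text{and}\quad X_k=\mathcal S_k=0\ \text{ if } i_k>0. \tag{8}$$

A stretch lowers $\mathcal S$ by $\frac W2\ln(n'/n)$, and the deposit raises it by $\frac\omega2\ln(J\bar h)$. Therefore

$$\lambda_k+\mathcal S_k-\mathcal S_{k+1}=\omega\Big(1+\tfrac12\ln(J\bar h)\Big)+\frac{i_k}{2J}-\Delta_k. \tag{9}$$

Here $\Delta_k$ is the sum over stretches of the nonnegative *savings* $W\big(\frac12\ln\frac{n'}n-\frac{n'-n}{n'+n}\big)$.

### A.3 Accounting for the savings

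Ignoring $\Delta_k$ would lead to the constant $1+\frac12\ln J$. To reach $H$, we count certain savings before they occur. For $x\ge1$ and $m=\lfloor x\rfloor$, define the continuous function

$$\eta(x)=1+\tfrac12\ln x-H_m-\frac{x-m}{x+m}.$$

Then $\eta(1)=0$ and $\eta(J)=1+\frac12\ln J-H$. A stretch from an integer length $n$ to a length $x\le n+1$ saves $W(\eta(x)-\eta(n))$.

**Lemma 7.** *For $1\le x\le x'$ and $m=\lfloor x\rfloor$,*

$$0\le\eta(x')-\eta(x)\le\min\Big\{\frac{\ln(x'/x)}{2(2m+1)^2},\ \frac1{48m^2}\Big\}.$$

*Moreover, every profile has $\mathcal S\le HX$.*

*Proof.* Between integers, $\eta'(x)=\frac{(x-m)^2}{2x(x+m)^2}\le\frac1{2x(2m+1)^2}$. With $u=1/(2m+1)$,

$$\eta(m+1)-\eta(m)=\operatorname{artanh}u-u\le\frac{u^3}{3(1-u^2)}=\frac1{12m(m+1)(2m+1)}\le\frac1{48}\Big(\frac1{m^2}-\frac1{(m+1)^2}\Big).$$

Integration and summation give the two bounds.

For the last claim we need $\frac12h\ln(Jh)\le H(h-1/J)$ on $[1/J,1]$. By convexity it suffices to check $h=1$. There it follows from $H\ge\frac12\ln J+\frac{47}{48}$ and $\ln J\le J-1$. □

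Put $\omega_*=e^{-1/12}>0.92$. At an integer frontier, let the leftmost block have length $n$ and mass $W=nh$. Let $h'$ be the height of the next block, or $1/J$ if there is none. An *advance* for the profile is either $\beta=0$ or

$$\beta=\nu\big(\eta(\nu/h')-\eta(n)\big),\qquad\text{where } \omega_*<\nu\le W\text{ and } n<\nu/h'.$$

Set $\mathcal E=\mathcal S-\beta$. Lemma 7 gives $\beta\le\frac W{18}\ln(Jh)\le\mathcal S/9$, so

$$\tfrac89\mathcal S\le\mathcal E\le HX. \tag{10}$$

**Lemma 8 (One-cell accounting).** *Let $\beta_{k+1}$ be an advance and suppose $\omega_k+\mathcal E_{k+1}/H\le1$. Then the new profile has an advance $\beta_k$ for which*

$$\lambda_k+\mathcal E_k\le\mathcal E_{k+1}+H\omega_k+\frac{i_k}{2J}. \tag{11}$$

*Proof.* Unsubscripted $h,n,W,h',\nu,\beta,\mathcal S,\mathcal E$ refer to frontier $k+1$. By Eq. (9), we must show

$$\ell:=\beta-\beta_k-\Delta_k\le\omega\Big(\tfrac12\ln\frac1{\bar h}-\eta(J)\Big). \tag{12}$$

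We first show that $h>\omega_*$ implies $\bar h\le\omega_*$. Suppose that $p\ge1$ unit cells have height above $\omega_*$. Since $H\le1+\frac12\ln J$ and $J\ge2$,

$$\frac{\mathcal E}H\ge\frac89\,p\,\omega_*\,\frac{\ln J-1/12}{2+\ln J}>0.18\,p.$$

Thus $\omega\le1-0.18p<h$. If $\bar h>\omega_*$, only those $p$ cells have passed mass to the new cell, and each has passed less than $0.08$. Then $\bar h\le\omega+0.08p\le0.9$, a contradiction. The following three cases are therefore exhaustive.

*Case 1: $h\le\omega\le\omega_*$.* Take $\beta_k=0$. Lemma 7 gives $\ell\le W/(48n^2)\le\omega/48$. Since $\bar h\le\omega_*$ and $\eta(J)\le1/48$, the right side of Eq. (12) is at least $\omega/48$.

*Case 2: $\omega<h$ and $\bar h\le\omega_*$.* The right side of Eq. (12) is again at least $\omega/48$. If $\beta=0$, take $\beta_k=0$.

Otherwise take $\beta_k=\nu(\eta(\nu/h')-\eta(n+1))_+$. This is an advance: if $n+1<\nu/h'$, the block does not reach the height $h'$, and it ends with length $n+1$ and mass $W+\omega$.

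Let the first stretch end at length $x$. If $x\ge\min\{n+1,\nu/h'\}$, its saving gives $\ell\le0$. If not, it was ended by the deposit, so $\omega=(n+1-x)W/x$. Lemma 7 then gives

$$\ell\le W\big(\eta(n+1)-\eta(x)\big)\le\frac{\omega}{2(2n+1)^2}.$$

This is at most $\omega/48$ for $n\ge2$. For $n=1$ we have $W\le1$, and there are two possibilities.

- If $\omega\ge2/3$, then $\ell\le\eta(2)=\frac12\ln2-\frac13<\frac1{72}\le\omega/48$.
- If $\omega<2/3$, then $\bar h=(W+\omega)/2\le5/6$. Eq. (12) follows from $\frac12\ln\frac65>\frac1{18}+\frac1{48}$.

*Case 3: $h\le\omega_*<\omega$.* Now $\bar h=\omega$ and the new cell is a block. Take the advance $\beta_k=\omega\,\eta(\omega/h)$. Lemma 7 gives $\eta(1/h)-\eta(\omega/h)\le\frac1{18}\ln(1/\omega)$. Also $\ln(1/\omega)\ge1-\omega\ge\frac89\mathcal S/H$. Since $(\frac12-\frac1{18})\frac89=\frac{32}{81}$, it suffices to prove

$$H\Big(\frac\beta\omega+\eta(J)-\eta(1/h)\Big)\le\frac{32}{81}\mathcal S. \tag{13}$$

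If there is no block, both sides vanish. Otherwise put $\Gamma=\ln(Jh)$, so that $\mathcal S\ge nh\Gamma/2$ and $H\le1+\frac12\ln(1/h)+\Gamma/2$. For $1\le x\le x'\le xe^\Gamma$ and $m=\lfloor x\rfloor$, the two bounds of Lemma 7 yield

$$H\big(\eta(x')-\eta(x)\big)\le\Gamma\Big[\frac{1+\frac12\ln(1/h)}{2(2m+1)^2}+\frac1{96m^2}\Big]. \tag{14}$$

Take $x=1/h$ and $x'=J$. Then $1/h<m+1$. The quantity

$$(m+1)\Big[\frac{1+\frac12\ln(m+1)}{2(2m+1)^2}+\frac1{96m^2}\Big]$$

decreases in $m$ and is below $0.171$ at $m=1$. Hence $H(\eta(J)-\eta(1/h))\le0.171\,h\Gamma\le0.342\,\mathcal S/n$. This proves Eq. (13) if $\beta=0$.

If $\beta>0$, then $nh=W>\omega_*\ge h$, so $n\ge2$ and $1/h<2n$. Take $x=n$ and $x'=\nu/h'$ in Eq. (14). The bracket is at most $(1+\frac12\ln4)/50+1/384<0.037$, so $H\beta/\omega\le0.037\,W\Gamma/\omega\le0.081\,\mathcal S$. The left side of Eq. (13) is thus at most $0.252\,\mathcal S$. □

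### A.4 Closing the feedback loop

*Proof of Theorem 3.* For each $j$, choose $\pi(j)\in\{j-J+1,\dots,j\}$ with $R_j^2=\rho_{\pi(j)}$. Run the sweep with

$$\omega_{b-1}=1,\qquad \omega_k=\frac1H\sum_{j<b:\ \pi(j)=k+1}\lambda_j\quad(k<b-1).$$

Only indices $j\ge k+1$ occur, so these weights are already known. Define the pending mass by $Q_b=1$ and

$$Q_k=\frac1H\sum_{k\le j<b:\ \pi(j)\le k}\lambda_j\quad(k<b).$$

Then $\omega_k\le Q_{k+1}$ and $Q_k=Q_{k+1}-\omega_k+\lambda_k/H$.

We prove by backward induction that

$$Q_k+\mathcal E_k/H\le1. \tag{15}$$

This holds at $b$. If it holds at $k+1$, then $\omega_k\le1$ and Lemma 8 applies. When $i_k=0$, Eq. (11) gives Eq. (15) directly.

When $i_k>0$, we have $\mathcal E_k=X_k=0$. Put $T=\min\{k+J,b\}$. Only indices $j<T$ contribute to $Q_k$. Summing Eq. (11) and using Eqs. (10) and (8),

$$Q_k\le\frac1H\sum_{j=k}^{T-1}\lambda_j\le X_T+\sum_{j=k}^{T-1}\Big(\omega_j+\frac{i_j}J\Big)=X_k+\frac{T-k}J\le1.$$

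This proves Eq. (15).

If $j\ge a$ and $\pi(j)\le a$, then $R_j\le R_a$. Since $Q_a\le1$, summing Eq. (7) gives

$$\rho_b+\frac1H\sum_k\lambda_kR_k^2-R_a^2\le\sum_k\omega_k\rho_{k+1}\le\mathcal V_a+\sum_k\lambda_kD_k.$$

Finally, let $h(\cdot)$ be the last profile. It is nonincreasing with values in $[1/J,1]$, and $f\ge0$. Lemma 6(ii) and summation by parts give $\mathcal V_a\le-2\int_a^bh\,df\le2f(a)-\frac2Jf(b)$. This is Eq. (5). □

## B FROM DISSIPATION TO RECOVERY

### B.1 Sharpness and basis pursuit

*Proof of Proposition 1.* Eq. (3) with $\zeta=0$ clearly implies uniqueness. Conversely, let $\psi(z)$ be the directional derivative of $\|\cdot\|_1$ at $x^\star$. It is continuous and depends only on the sign pattern. For small $t>0$ we have $\|x^\star+tz\|_1-\|x^\star\|_1=t\psi(z)$. Uniqueness therefore gives $\sigma>0$ with $\psi\ge2\sigma$ on the unit sphere of $\ker A$.

The compact set of unit vectors with $\psi\le\sigma$ misses $\ker A$. Hence $\psi(z)+\sigma L\|Az\|_2\ge\sigma\|z\|_2$ for all $z$ once $L$ is large. Convexity gives $\psi(z)\le\|x^\star+z\|_1-\|x^\star\|_1$, which proves Eq. (3). □

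### B.2 Halving the threshold

*Proof of Theorem 2.* Put $\gamma=G_*^2-G^2$.

*A bound common to both memory classes.* Consider the recursion of Theorem 3 with $\|e_k\|\le GR_k$ for $a\le k<b$. Then

$$\max\Big\{R_b^2,\ \frac2J\Phi(v_b),\ \frac\gamma{2J}\sum_{k=a}^{b-1}R_k^2\Big\}\le R_a^2+2\Phi(v_a). \tag{16}$$

For a window, apply Eq. (5) with each endpoint in $(a,b]$ and use $R_b^2\le\max\{R_a^2,\rho_{a+1},\dots,\rho_b\}$. For fading memory, Eq. (6) gives

$$J(R_{k+1}^2-R_k^2)=\rho_{k+1}-R_k^2\le2\big(\Phi(v_k)-\Phi(v_{k+1})\big)-\gamma R_k^2.$$

Sum this over $k$ and divide by $J$.

*The objective of one stage.* Fix $\theta$ with $\sigma L^2\theta\ge\max\{L\|n\|_2,\zeta\}$. Put $U=(\sigma L\theta)^2$, $\varepsilon^2=U/(4\chi L^2)$ and

$$\Phi(z)=F_\theta(z)-F_\theta(x^\star)+3U=q(z)+l(z)+3U,$$

where $q$ is the difference of the quadratic terms and $l(z)=\theta(\|z\|_1-\|x^\star\|_1)$. With $p=\|A(z-x^\star)\|_2$, Cauchy–Schwarz and Eq. (3) give

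$$q\ge\tfrac12p^2-\sqrt U\,p,\qquad l\ge\sigma\theta\|z-x^\star\|_2-\sqrt U\,p-U.$$

Minimizing over $p$ yields

$$\Phi(z)\ge\sigma\theta\|z-x^\star\|_2. \tag{17}$$

The function $\Phi'$ defined in the same way for $\theta/2$ satisfies $\Phi'\le2\Phi$, because

$$2\Phi-\Phi'=q+\tfrac32l+\tfrac{21}4U\ge\tfrac12p^2-\tfrac52\sqrt U\,p+\tfrac{15}4U\ge0.$$

*Quiet layers.* Let the threshold $\theta$ be used at layers $a+1,\dots,a+K$. For the first stage put $a=-1$, $v_{-1}=x_0$ and $e_{-1}=0$. Define $V_k=\max\{R_k^2,\varepsilon^2\}+2\Phi(v_k)$.

Call a layer $k$ of the stage *quiet* if $R_k\le\varepsilon$. At such a layer, $-r_k$ is a subgradient of $\Phi$ at $v_k$ with norm at most $\sigma\theta/2$. Eq. (17) then gives $\Phi(v_k)\le3U+\frac12\Phi(v_k)$, so $V_k\le13U$.

Suppose that $a\le j<b\le a+K$ and no quiet layer lies strictly between $j$ and $b$. If necessary, increase the initial datum $\rho_j$ until $R_j=\varepsilon$. This can only increase the later $R_k$. Eq. (2) now gives the hypothesis of Eq. (16) on $[j,b)$, and hence

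$$\max\Big\{R_b^2,\ \varepsilon^2,\ \frac2J\Phi(v_b),\ \frac\gamma{2J}(b-j)\varepsilon^2\Big\}\le V_j. \tag{18}$$

*Induction over stages.* We claim that every stage starts with $V_a\le208\Lambda JU$. The first has $V_{-1}\le U/4+2(\Lambda+3)U$, as required.

If no quiet layer lay in $(a,a+K)$, Eq. (18) would give $K\le1664\Lambda\chi J^2L^2/\gamma$, contrary to Eq. (4). Applying Eq. (18) from the last such quiet layer gives $V_{a+K}\le13(1+J)U\le26JU$. Halving the threshold at most doubles $V$ and divides $U$ by four. This proves the claim.

At any layer $k$ of the stage, apply Eq. (18) from the preceding quiet layer, or from $a$ if there is none. We obtain $\Phi(v_k)\le104\Lambda J^2U$ and $\|r_k\|^2\le208\Lambda\chi JU$. By Eq. (17) and $\chi\le J$,

$$\|x_k-x^\star\|\le\|v_k-x^\star\|_2+\|r_k\|\le104\Lambda J^2\sigma L^2\theta+15\Lambda J\sigma L\theta\le120\Lambda J^2\sigma L^2\theta.\qquad\square$$

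## C FEEDBACK THAT PREVENTS RECOVERY

### C.1 A self-sustaining cycle

**Lemma 9.** *There is an integer $P_0=P_0(J)$ such that, for every multiple $P$ of $P_0$, the coordinates of $\mathbb R^P$ split into $J$ groups with the following property. Given $\theta^1,\dots,\theta^J\in(0,\theta]$, there are vectors $e^1,\dots,e^J$ with $\|e^i\|_2\le\theta\sqrt{P/H_J}$ such that*

$$\xi^1=e^1,\qquad \xi^{i+1}=\mathrm{soft}_{\theta^i}(\xi^i)+e^{i+1}$$

*ends at $\xi^J=\theta^J\mathbf 1$. Each $\xi^i$ is constant on groups and has entries in $[0,J\theta]$.*

*Proof.* Let group $m$ have size

$$P_m=\nu m^2\big[(2m-1)^{-2}-(2m+1)^{-2}\big]\quad(m<J),\qquad P_J=\nu J^2(2J-1)^{-2},$$

where $\nu$ is any multiple of a common denominator. Then $\sum_{m\ge j}P_m/m^2=\nu(2j-1)^{-2}$. Summation by parts gives

$$P=\nu\sum_{m=1}^J\frac{m^2-(m-1)^2}{(2m-1)^2}=\nu H_J.$$

At step $i=J+1-j$, add $t_m(2j-1)/m$ to each coordinate of each group $m\ge j$, where $t_m\in[0,\theta]$. This correction has squared norm at most $\theta^2\nu$.

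Each coordinate of group $m$ receives a total of $mt_m$ over the last $m$ steps. It is thresholded $m-1$ times in between. Its final value is $0$ for $t_m=0$ and at least $m\theta-(m-1)\theta=\theta$ for $t_m=\theta$. By continuity, some $t_m$ makes it $\theta^J$. □

Thresholding $\xi^J$ returns zero and produces an increment of length $\theta^J\sqrt P$. For nonincreasing thresholds, the cycle can therefore be repeated forever with gain $H_J^{-1/2}$.

### C.2 Spending the excess gain

*Proof of Theorem 4(a).* Choose a multiple $P$ of $P_0$ with $P/H_J+2\le G^2P$, and an integer $P'\ge P/(1-c)$. Let $u=(4/5,3/5)$. On $\mathbb R^{P'}\times\mathbb R^2\times\mathbb R^P$, define

$$A(z^{(1)},z^{(2)},z^{(3)})=\sqrt c\,\big(z^{(1)},\,u^\top z^{(2)}\big),\qquad x^\star=\big(\mathbf 1,(\tfrac12,0),0\big).$$

Then $\|A\|_2^2=c$, and $x^\star$ is the unique basis-pursuit solution.

Let $k_0$ be the first layer with $\theta_{k_0}\le c/2$, and apply no feedback before it. The second and third parts of $x_{k_0}$ vanish, since the corresponding entries of $A^\top y$ are at most $0.32c$.

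Each coordinate of the first part follows $\xi_{k+1}=((1-c)\xi_k+c-\theta_k)_+$. By induction, $0\le\xi_k\le(1-\theta_{k-1}/c)_+$, where $\theta_{-1}=\infty$. Hence

$$c(1-\xi_{k_0})\ge\min\{c,\theta_{k_0-1}\}\ge2\theta_{k_0}.$$

Each of these coordinates thus has increment at least $\theta_{k_0}$. It follows that $\|r_{k_0}\|^2\ge(1-c)P'\theta_{k_0}^2\ge P\theta_{k_0}^2$.

From layer $k_0$ on, run the cycles of Lemma 9 in the third part. In the second part, let the feedback undo the soft threshold. Every cycle starts at a layer $k'$ with $\|r_{k'}\|\ge\theta_{k'}\sqrt P$. For $k'\le k<k'+J$,

$$\|e_k\|_2^2\le\theta_{k'}^2(P/H_J+2)\le G^2R_k^2.$$

The second part now takes plain gradient steps from zero. It stays on the line $\mathbb Ru$, which does not contain $(\frac12,0)$. □

*Proof of Theorem 4(b).* Since $N\ge1/\delta$, for small $\delta$ we can choose $P\ge N/2$ coordinates outside the support of $\bar x$, with $P$ a multiple of $P_0$. Let $\mathbf 1_m$ be the indicators of the groups. Averaging over signs gives a diagonal sign matrix $\Sigma$ with

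$$\sum_m\|A\Sigma\mathbf 1_m\|_2^2\le\|A\|_F^2\le M.$$

Let $\xi_k$ follow the cycles of Lemma 9 on these coordinates, starting from $\xi_0=\theta_0\mathbf 1$. Prescribe $x_k=\bar x+\Sigma\xi_k$ and $e_k=x_{k+1}-v_k$. Then $x_k\to\bar x$, and it remains to check the cap.

Put $\varrho=\sqrt{2\delta J^3}$. Consider a cycle starting at layer $k'$, with $\theta=\theta_{k'}$. For $k'\le k<k'+J$ we have $\|A\Sigma\xi_k\|_2\le J\theta\sqrt{JM}\le\varrho\theta\sqrt P$. Thresholding $\bar x$ changes it by at most $\theta\sqrt{\delta N}\le\varrho\theta\sqrt P$. Since $A\bar x=y$ and soft thresholding is nonexpansive,

$$\|v_k-\bar x-\Sigma\,\mathrm{soft}_{\theta_k}(\xi_k)\|_2\le2\varrho\theta\sqrt P.$$

Using $\|z\|_2-\|Az\|_2\le\|z\|\le\|z\|_2$, we obtain

$$\|e_k\|_2\le(H_J^{-1/2}+2\varrho)\,\theta\sqrt P,\qquad R_k\ge\|r_{k'}\|\ge(1-3\varrho)\,\theta\sqrt P.$$

For small $\delta$, these give $\|e_k\|_2\le GR_k$. □

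*Proof of Theorem 4(c).* Cauchy–Schwarz gives $\|d_k\|\le R_k$. From $x_0=0$, induction gives $v_k=\sum_j\tau^jr_{k-j}$ and $x_{k+1}=\tau v_k$. If $x_k\to x^\star$ and $\theta_k\to0$, then $v_k\to x^\star$. Hence $x^\star=\tau x^\star$, so $x^\star=0$. □
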